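# A Short Proof of the Error Bound for DiverseFL

Claude

*Autonomous unpublished manuscript*

**Abstract.** DiverseFL, due to Prakash, Hashemi, Wang, Annavaram and Avestimehr, protects federated learning from faulty clients by comparing each upload with a guiding update computed from a trusted sample. Its main theorem bounds the distance from the optimal model under non-IID data and any number of faults. The existing proof uses a perturbation lemma, a contraction lemma, a four-term error decomposition and an imported concentration lemma. We replace the first three by the triangle inequality and prove the fourth in full. The theorem cannot be proved verbatim: its rate parameter $\rho$ is always negative, so the printed inequality is false. We prove the bound with its geometric sum corrected and its side conditions made explicit, for the original constants and also for smaller ones. Neither strong convexity nor the direction test is needed. An example shows that the assumptions do not imply convergence.

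## I. Introduction

In federated learning (FL), a server trains a model by combining updates from clients, some of which may be faulty. A majority rule cannot help once most clients fail, so the server needs a trusted reference. FLTrust [2] obtains one from a clean dataset at the server. DiverseFL [1] keeps a small sample from every client, and accepts an upload when its direction and length agree with the update computed on that sample.

Both analyses follow Chen, Su and Xu [3], who treat a robust method as perturbed gradient descent. The exact gradient step contracts, and a uniform concentration inequality controls the perturbation. In [1], Lemma 1 bounds the perturbation, Lemma 2 proves the contraction, and Lemma 3 quotes the concentration inequality from [2]. Splitting the error into four terms then gives

$$\|\theta^{i}-\theta^*\|\le(1-\rho)\|\theta^{i-1}-\theta^*\|+b, \tag{1}$$

with $\rho$ and $b>0$ as in Section III. From this, the theorem of [1] concludes that

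$$\|\theta^{i}-\theta^*\|\le(1-\rho)^i\|\theta^{0}-\theta^*\|+b/\rho, \tag{2}$$

and that the limiting error is at most $b/\rho$ when $|1-\rho|<1$.

The step from (1) to (2) requires $\rho>0$, which is an explicit hypothesis in [3, Lemma 4]. For DiverseFL, the perturbation bound always outweighs the contraction, and $\rho<0$. Thus (2) is false and the limit statement is vacuous. This also suggests a shorter argument: since the contraction is lost anyway, it is enough to bound the length of each step.

**Our contributions** are as follows.

- *Direct proof.* We derive a recursion stronger than (1) from the length test alone. Lemmas 1 and 2 of [1] and the four-term decomposition disappear, and every learning rate is covered.
- *No imported estimates.* We prove the concentration inequality from Markov's inequality and a volume count. The inequality and its nested nets are due to [3], and our Lemma 2 is a condensed form of their argument. The later localized bound of Xu and Zeevi [4] assumes sub-exponential increments between all pairs of models, which is more than [1] provides.
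- *Corrected statement.* The term $b/\rho$ in (2) becomes $b(1-(1-\rho)^i)/\rho$, which is exactly what (1) yields. We also state the range of constants in which concentration holds, and require earlier iterates to lie in the set where the assumptions apply. Section IV gives counterexamples to the uncorrected statement.

## II. Problem Setup

We recall the learning problem, the faults and the algorithm of [1].

### A. Federated Learning

Client $j\in[N]$ has a data distribution $\mathcal D_j$ and expected loss $F_j(\theta)=\mathbb E_{\zeta\sim\mathcal D_j}\,l(\theta;\zeta)$, with $\nabla F_j=\mathbb E\,\nabla l$. The model $\theta^*$ minimizes $\frac1N\sum_jF_j$ over a set $\Theta\subset\mathbb R^d$ with more than one point. Before training, client $j$ supplies a sample $\mathcal M_j^{(0)}$ of $s$ independent points from $\mathcal D_j$. Its guiding gradient is

$$\widetilde g_j(\theta)=\frac1s\sum_{\zeta\in\mathcal M_j^{(0)}}\nabla l(\theta;\zeta).$$

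### B. Fault Model

In round $i$, client $j$ uploads $z_j^{i}\in\mathbb R^d$. We assume nothing about these vectors. Any number of clients may be faulty, and their uploads may depend on all samples and on the whole history.

### C. The DiverseFL Update

As in the theorem of [1], each round has one local step ($E=1$) with learning rate $\alpha$. The guiding update is $\widetilde\Delta_j^{i}=\alpha\widetilde g_j(\theta^{i-1})$. An upload is accepted if it passes the direction test $z_j^i\cdot\widetilde\Delta_j^i>0$ and the length test

$$\epsilon_2\|\widetilde\Delta_j^{i}\|<\|z_j^{i}\|<\epsilon_3\|\widetilde\Delta_j^{i}\|. \tag{3}$$

The server obtains $\theta^i$ by subtracting the mean of the accepted uploads from $\theta^{i-1}$. If none is accepted, the model is unchanged.

## III. Error Analysis

The following assumptions apply to every $j\in[N]$. Fix $\tilde\delta\in(0,1)$ and put $\delta=\tilde\delta/N$.

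*Assumption 1* (Strong convexity). $F_j$ is $\mu$-strongly convex on $\Theta$, with $\mu>0$.

*Assumption 2* (Lipschitz gradients). $\nabla F_j$ is $L$-Lipschitz on $\Theta$. With probability at least $1-\delta/3$, $\widetilde g_j$ is $L_1$-Lipschitz on $\Theta$.

*Assumption 3* (Boundedness). $\Theta$ lies within distance $r\sqrt d$ of $\theta^*$, and $\|\nabla F_j(\theta^*)\|\le\beta$. Call a random vector $X$ *$(\sigma,\gamma)$-sub-exponential* if

$$\mathbb E\,e^{\xi\,v\cdot X}\le e^{\sigma^2\xi^2/2}\quad\text{for all unit vectors }v\text{ and all }|\xi|\le1/\gamma .$$

Put $X_j(\theta)=\nabla l(\theta;\zeta)-\nabla F_j(\theta)$ with $\zeta\sim\mathcal D_j$. Then $X_j(\theta^*)$ is $(\sigma_1,\gamma_1)$-sub-exponential, and $(X_j(\theta)-X_j(\theta^*))/\|\theta-\theta^*\|$ is $(\sigma_2,\gamma_2)$-sub-exponential for each $\theta\in\Theta\setminus\{\theta^*\}$.

*Remark 1.* These are the assumptions of [1], read as follows.

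- The empirical Lipschitz condition is printed there with $l$ in place of $\nabla l$. We use the form in [2], to which [1] refers.
- We need the moment bounds only for batches of one point, each on its own range of $\xi$. If only the common range displayed in [1] is assumed, take both $\gamma_k$ equal to their maximum.
- The first moment bound is printed without centering. That forces $\nabla F_j(\theta^*)=0$, so it is a special case of ours.
- We use the heterogeneity bound only at $\theta^*$, where the average gradient vanishes in [1].

To write the constants of [1] compactly, let

$$L_2=\max\{L,L_1\},\qquad A=\frac{L_2}{\sigma_2}\sqrt{\frac sd},\qquad K=\frac{2\sigma_2^2\,r\sqrt s}{\gamma_2\sigma_1}.$$

Those constants are then

$$\Gamma_k=\sigma_k\sqrt{\frac{2u_k}{s}},\qquad u_1=\log\frac{3\cdot6^d}{\delta},\qquad u_2=\log\frac{3K(18A)^d}{\delta},$$

$$\rho=1-\Big(\sqrt{1-\tfrac{\mu^2}{4L^2}}+8\alpha(2+\epsilon_3)\Gamma_2+\alpha(1+\epsilon_3)L\Big),\qquad b=\alpha(2+\epsilon_3)(4\Gamma_1+\beta).$$

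We work in the range

$$\Gamma_1\le\sigma_1^2/\gamma_1,\qquad \sigma_2\sqrt{d/s}\le\Gamma_2\le\sigma_2^2/\gamma_2. \tag{4}$$

The two upper bounds are hypotheses of [1, Lemma 3] that the theorem there does not repeat. The lower bound, which says $2u_2\ge d$, is not stated in [1]. It prevents $\Gamma_2$ from degenerating. All three hold for large $s$ when the other parameters are fixed, and Section IV-C shows that (4) cannot be deleted.

**Theorem.** *Let Assumptions 2 and 3 and condition (4) hold. For any $\alpha>0$, put*

$$p=1+\alpha\epsilon_3(L+4\Gamma_2),\qquad c=\alpha\epsilon_3(4\Gamma_1+\beta).$$

*With probability at least $1-\tilde\delta$, for all uploads and all $i$ such that $\theta^0,\dots,\theta^{i-1}\in\Theta$,*

$$\|\theta^i-\theta^*\|\le p^i\|\theta^0-\theta^*\|+c\sum_{k=0}^{i-1}p^k. \tag{5}$$

*If Assumption 1 also holds and $\alpha=\mu/(2L^2)$, then $p<1-\rho$ and $c<b$. In particular,*

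$$\|\theta^i-\theta^*\|\le(1-\rho)^i\|\theta^0-\theta^*\|+\frac{\alpha(2+\epsilon_3)(4\Gamma_1+\beta)}{\rho}\,\big(1-(1-\rho)^i\big). \tag{6}$$

*Proof.* Translate so that $\theta^*=0$.

We use the standard volume count (see, e.g., [5]). For $a\ge1$, any subset of a ball of radius $t$ contains a $(t/a)$-net of at most $(3a)^d$ points. Indeed, choose a maximal family of its points with mutual distances above $t/a$. The balls of radius $t/(2a)$ around them are disjoint and lie in a ball $2a+1\le3a$ times as wide.

The first lemma is the usual Chernoff bound.

**Lemma 1.** Let $Y$ be the mean of $s$ independent $(\sigma_k,\gamma_k)$-sub-exponential vectors, where $k\in\{1,2\}$. For $t\ge0$,

$$\mathbb P\big(\|Y\|>(2+t)\Gamma_k\big)\le6^d\,e^{-(1+t)u_k}.$$

*Proof.* Take a $\frac12$-net $V$ of the unit sphere with $|V|\le6^d$, so that $\|Y\|\le2\max_{v\in V}v\cdot Y$. By (4), $\xi=\Gamma_k/\sigma_k^2$ is at most $1/\gamma_k$. Markov's inequality for $e^{s\xi\,v\cdot Y}$ gives

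$$\mathbb P\big(v\cdot Y>(1+\tfrac t2)\Gamma_k\big)\le e^{s\sigma_k^2\xi^2/2-s\xi(1+t/2)\Gamma_k}=e^{-(1+t)u_k}.$$

Sum over $v\in V$. ∎

**Lemma 2.** Fix $j$ and let $W=\widetilde g_j-\nabla F_j$. With probability at least $1-\delta$,

$$\|W(\theta)\|\le4\Gamma_1+4\Gamma_2\|\theta\|\quad\text{for all }\theta\in\Theta.$$

*Proof.* Put $\tau=r\sqrt d/K$, so that $\|\theta\|\le K\tau$ on $\Theta$. Condition (4) and $2\log 6>9/4$ give

$$\frac{L_2}{A}=\sigma_2\sqrt{\frac ds}\le\Gamma_2,\qquad \Gamma_2\tau\le\frac{\sigma_1}{2}\sqrt{\frac ds}\le\frac{\Gamma_1}{3}. \tag{7}$$

For $k=1,\dots,\lceil K\rceil$, choose inside $\{\theta\in\Theta:\|\theta\|\le k\tau\}$ a $(k\tau/A)$-net $T_k$ with at most $(3A)^d$ nonzero points. If $A<1$, take $T_k=\{0\}$. Consider three events:

1. $W$ is $2L_2$-Lipschitz on $\Theta$.
2. $\|W(0)\|\le2\Gamma_1$.
3. $\|W(x)-W(0)\|\le(2+2/K)\Gamma_2\|x\|$ for every $x\in\bigcup_kT_k$.

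Each fails with probability at most $\delta/3$. For the first this is Assumption 2, and for the second it is Lemma 1 with $t=0$. For the third, Lemma 1 with $t=2/K$ and a union bound over the nonzero net points give

$$(K+1)(3A)^d\,6^d\,e^{-(1+2/K)u_2}=\frac\delta3\Big(1+\frac1K\Big)e^{-2u_2/K}\le\frac\delta3,$$

because $2u_2\ge1$.

Suppose all three events occur. The second covers $\theta=0$. For any other $\theta\in\Theta$, let $k=\lceil\|\theta\|/\tau\rceil$ and pick $x\in T_k$ within $k\tau/A$ of $\theta$. Using $\|x\|\le\min\{k,K\}\tau$, $k\tau\le\|\theta\|+\tau$ and (7), we get

$$
\begin{aligned}
\|W(\theta)\|&\le\|W(0)\|+\|W(x)-W(0)\|+\|W(\theta)-W(x)\|\\
&\le2\Gamma_1+2\Gamma_2(k+1)\tau+2\Gamma_2k\tau\\
&\le2\Gamma_1+4\Gamma_2\|\theta\|+6\Gamma_2\tau\;\le\;4\Gamma_1+4\Gamma_2\|\theta\|.\qquad∎
\end{aligned}
$$

We now finish the proof of the Theorem. With probability at least $1-N\delta=1-\tilde\delta$, Lemma 2 holds for every client. This event depends only on the samples. By (3), each accepted upload has norm at most $\alpha\epsilon_3\max_j\|\widetilde g_j(\theta^{i-1})\|$, and hence so does their mean. Since $\|\nabla F_j(\theta)\|\le\beta+L\|\theta\|$ on $\Theta$,

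$$\|\theta^i\|\le\|\theta^{i-1}\|+\alpha\epsilon_3\max_j\|\widetilde g_j(\theta^{i-1})\|\le p\|\theta^{i-1}\|+c. \tag{8}$$

Iterating proves (5).

Finally, Assumptions 1 and 2 imply $\mu\le L$. For $\alpha=\mu/(2L^2)$, put $t=\alpha L=\mu/(2L)\in(0,\frac12]$. Then

$$(1-\rho)-p=\big(\sqrt{1-t^2}+t-1\big)+\alpha(16+4\epsilon_3)\Gamma_2>0. \tag{9}$$

Clearly $c<b$. Thus (8) implies (1), and (5) implies (6). ∎

*Remark 2.* The proof in [1] also needs the iterates to stay in $\Theta$, since nothing is assumed outside it. If $\Theta$ is closed and convex and the server projects onto it after each round, then (8) still holds and the Theorem applies to every $i$.

## IV. Why the Statement Needs Correcting

This section is not used in the proof. It explains the differences between the Theorem and the statement in [1].

### A. The Sign of the Rate

By (9), $1-\rho>p>1$. Hence $\rho<0$, and the hypothesis $|1-\rho|<1$ of the limit statement is never met. If $\theta^0=\theta^*$, the right side of (2) is negative in every round, so (2) is false. The bound (6) restores the missing term $-b(1-\rho)^i/\rho$, which is positive here.

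The rate in [2, Theorem 1] has the same sign at this learning rate, because $\sqrt{1-t^2}+2t>1$.

### B. Accepted Updates Can Diverge

No other choice of constants turns the statement into a convergence guarantee. Similarity tests are known to admit harmful updates [6], and here a rotation suffices.

Let $d=2$, let $\Theta$ be the disc of radius $r\sqrt2$ about the origin, and let $l(\theta;\zeta)=\frac12\|\theta-\zeta\|^2$ with $\zeta$ standard Gaussian at every client. The assumptions hold with $\theta^*=0$, $\beta=0$ and $\mu=L=L_1=\sigma_1=\sigma_2=1$. The constants $\gamma_1,\gamma_2$ are free, and small values ensure (4). The prescribed learning rate is $\alpha=\frac12$.

Let each client upload its guiding update rotated by an angle $\varphi$ with $\cos\varphi=\frac18$. For $\epsilon_2<1<\epsilon_3$, all uploads are almost surely accepted. Identify the plane with $\mathbb C$, and let $m$ be the mean of all sample points. Then

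$$\theta^i-m=\lambda(\theta^{i-1}-m),\qquad\lambda=1-\tfrac12e^{\mathrm i\varphi},\qquad|\lambda|^2=\tfrac98 .$$

Almost surely $m\ne0$. So a run started at $\theta^*$ leaves $\Theta$, however large $r$ and $s$ are.

Writing $b/|\rho|$ in (2) does not help either, since $b/|\rho|\le b/(\alpha\epsilon_3L)$, which does not depend on $r$. Nor must every client be faulty. With $\zeta\equiv0$, $\theta^0\ne0$ and a fraction $w$ of normal clients, the multiplier is $(1-w)\lambda+w/2$. Its modulus exceeds $1$ for small $w$.

### C. The Range of the Constants

Two examples show that (6) can fail without (4). In both, $N=d=s=r=1$, $\Theta=[-1,1]$, $\mu=L=1$, $\beta=0$, $\alpha=\epsilon_2=\frac12$ and $\epsilon_3=2$. Thus $b=8\Gamma_1$. The client uploads its guiding update.

First, let $l=\theta^2/2+\zeta\theta$, where $\zeta$ has density $e^{-|\zeta|}/2$. We may take $\sigma_1=\gamma_1=2$ and $L_1=\sigma_2=\gamma_2=1$. From $\theta^0=0$ we get $|\theta^1|=|\zeta|/2$, so (6) fails with probability at least $e^{-16\Gamma_1}$. Since $\Gamma_1=2\sqrt{2\log(18/\delta)}$, this exceeds $\delta$ for small $\delta$.

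Second, the two upper bounds in (4) are not enough by themselves. Let $l=\zeta\theta^2/2$, where $\zeta=10$ with probability $\frac1{10}$ and $\zeta=0$ otherwise. We may take $L_1=10$ and, by Hoeffding's lemma, $\sigma_2=5$. The constants $\sigma_1,\gamma_1,\gamma_2$ are free. With $\delta=\frac1{20}$, choose them in turn so that $b<1$, $\Gamma_1\le\sigma_1^2/\gamma_1$ and $u_2=0$. For $\theta^0=1$, (6) would give $|\theta^1|<\frac{\sqrt3+3}{2}+1<4$. But $\theta^1=-4$ with probability $\frac1{10}>\delta$.

*Remark 3.* Condition (4) excludes no learning problem, because the assumptions remain true when $\sigma_1$, $\sigma_2$ and $L_1$ are enlarged. First increase $\sigma_1$ until the first inequality holds. Then take $\sigma_2$ large and $L_1=\sigma_2\sqrt{d/s}$. This gives $A=1$ and $u_2=2\log\sigma_2+O(1)$, so the other two inequalities eventually hold.

## V. Conclusion

The corrected DiverseFL bound follows from two facts. Guiding gradients grow at most linearly with the distance from the optimum, and an accepted upload is at most $\epsilon_3$ times as long as its guiding update. These give smaller constants than the comparison with gradient descent. The result limits how fast faults can move the model. A convergence guarantee would require a stricter filter or an assumption on the faults.
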